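\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{subroutine}{htbp}{los}\floatname{subroutine}{Subroutine}
\newfloat{algorithm}{htbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fl}[1]{\lVert#1\rVert_{\mathrm{fl}}}

\title{Learning Polytopes in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that learns an arbitrary $n$-dimensional polytope with $m$ facets from uniformly random points. It reaches total variation distance $\eps$ in time $n^{\polylog(m/\eps)}$, and its output is a polytope with at most $m$ facets. The time is polynomial in $n$ and $1/\eps$ whenever the cone from the centroid over each facet holds an $\Omega(1/n)$ fraction of the volume. This case contains the theorem of Anderson, Goyal and Rademacher on learning simplices. The algorithm detects facets with random contractions of cumulant tensors and locates them by linear programming.

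The same method learns an intersection of $m$ half-spaces under any unknown log-concave distribution in time $n^{\polylog(m/\eps)}$, even from positive examples alone. For $m$ and $1/\eps$ polynomial in $n$, the best earlier bound that we know is $2^{\tilde O(\sqrt n)}$.
\end{abstract}

\section{Introduction}

Suppose that we can draw uniformly random points from an unknown polytope in $\RR^n$. How long does it take to find the polytope approximately? Some bound on its complexity is needed, since general convex bodies require $2^{\Omega(\sqrt n)}$ samples \cite{GR09}. With $\poly(n)$ facets, $\poly(n)$ samples carry enough information, and the difficulty is computational. Frieze, Jerrum and Kannan \cite{FJK} solved the problem for parallelepipeds and asked about other bodies. Anderson, Goyal and Rademacher \cite{AGR} solved it for simplices, in time $\poly(n,1/\eps)$, and asked about other polytopes. Both algorithms use an explicit formula for a low moment of one fixed body, of which the input is an affine image. A general polytope comes with no such formula.

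In this paper we show that every polytope with $\poly(n)$ facets can be learned in quasi-polynomial time. The same algorithm takes polynomial time on a class that includes simplices and parallelepipeds.

\paragraph{Previous work.}
The algorithms of \cite{FJK,NR09,AGR} search for local optima of the third or fourth moment, as in independent component analysis. Later work on simplices has addressed sample complexity, noise and scalability \cite{Najafi,Saberi,LGZ}.

More is known about learning an intersection of $m$ half-spaces from labeled examples. Under the Gaussian distribution, polynomial regression takes time $n^{\log m\cdot\poly(1/\eps)}$ \cite{KOS}, and it extends to positive examples \cite{KTZ}. Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM} learn from positive examples under distributions that are smooth with respect to the Gaussian. Their dependence on the dimension is $n^{O(k)}$ with $k=O(\log(m/\eps))$, and it is multiplied by $\exp(k^{O(k)})$. These results rely on comparison with a Gaussian, and the uniform distribution on a polytope can be nearly singular to every Gaussian.

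Under log-concave distributions, Vempala \cite{Vem} takes time $(nm/\eps)^{O(m)}$ for half-spaces through the mean. Diakonikolas, Kane and Ma \cite{DKM} allow general half-spaces and label noise, and take time $\poly(n)2^{\polylog(1/\eps)}$ for constant $m$. For $m$ and $1/\eps$ polynomial in $n$, the best bound that we know is the $2^{\tilde O(\sqrt n)}$ of Patel and Vempala \cite{PV}, who need only a soft margin condition. These three algorithms use negative examples, which our problem does not supply.

\paragraph{Our results.}
We count arithmetic operations, comparisons and square roots on real numbers, as in \cite{AGR}, and allow uniform and Gaussian random numbers. Throughout, $n\ge2$ and $\eps,\delta\in(0,1/2)$. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

Let $K\subseteq\RR^n$ be a full-dimensional polytope with centroid $z$. The \emph{weight} of a facet $F$ is $n\vol(\operatorname{conv}(z,F))/\vol K$. Weights are affine invariants and add up to $n$.

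\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} takes $m,\eps,\delta$ and uniform samples from a polytope $K\subseteq\RR^n$ with at most $m$ facets. With probability at least $1-\delta$ it outputs the inequalities of a polytope $Q$ that has no more facets than $K$ and satisfies $d_{TV}(Q,K)\le\eps$.
\begin{enumerate}
\item[(i)] Its running time is $n^{O(\log^C(m/\eps))}\polylog(1/\delta)$.
\item[(ii)] If it is also given a lower bound $\alpha\in(0,1]$ on the weights of all facets, its running time is $n^{O(\log^C(2/\alpha))}\poly(1/\eps,\log(1/\delta))$.
\end{enumerate}
\end{theorem}

The facets of a simplex have weight $n/(n+1)$, and a polytope with $n+1$ facets is a simplex. So part (ii) with $\alpha=1/2$ contains the main theorem of \cite{AGR}, although with a polynomial of much higher degree. It also gives polynomial time for affine images of products of simplices, and for every polytope with $O(n)$ facets whose affine symmetries are transitive on facets, such as the Birkhoff polytope. Part (i) assumes nothing about the shape of $K$. We do not obtain polynomial time in that generality, and our bound on the number of samples is of the same form as the bound on the time.

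The algorithm finds one facet at a time, using only log-concavity. A \emph{wall} of a log-concave distribution $\mu$ is a nonconstant affine function $\ell$ with $\ell\ge0$ almost surely and $\E_\mu\ell=1$. Its \emph{profile} is the density $f$ of $\ell(X)$ for $X\sim\mu$, and its \emph{weight} is the right limit $f(0)$. If $\mu$ is uniform on $K$ and $\ell$ vanishes on a facet $F$ at distance $h$ from the centroid, then $f(0)=h\vol_{n-1}(F)/\vol K$, so the two notions of weight agree. Write $\norm{v}_\mu=(\E_\mu v^2)^{1/2}$.

\begin{theorem}\label{thm:wall}
Given $\alpha,\tau\in(0,1]$ and samples from a log-concave distribution $\mu$ on $\RR^n$, Subroutine~\ref{sub:wall} runs in time $\mathcal T=n^{O(\log^C(2/\alpha))}\tau^{-C}$ and outputs an affine function $g$. For each wall $\ell$ of weight at least $\alpha$, we have $\norm{g-\ell}_\mu\le\tau$ with probability at least $1/\mathcal T$.
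\end{theorem}

\begin{theorem}\label{thm:pac}
Let $\lambda$ be an unknown log-concave distribution on $\RR^n$, and let $K$ be an intersection of $m$ half-spaces. Each of the following can be done with probability at least $1-\delta$ in time $n^{O(\log^C(m/\eps))}\polylog(1/\delta)$.
\begin{enumerate}
\item[(i)] Given only samples from $\lambda$ conditioned on $K$, where $\lambda(K)>0$, find an intersection of half-spaces $Q$ with $\lambda(Q\triangle K)\le\eps\lambda(K)$.
\item[(ii)] Given samples from $\lambda$ labeled by membership in $K$, find an intersection $Q$ of $O(m\log(1/\eps))$ half-spaces with $\lambda(Q\triangle K)\le\eps$.
\end{enumerate}
\end{theorem}

We use the Kannan--Lov\'asz--Simonovits (KLS) conjecture, proved in the recent preprints \cite{SZ,BKL,BK}. It enters only through Lemma~\ref{lem:upper}. With Klartag's earlier bound \cite{Kla} in its place, the same proofs give all three theorems with the exponent of $n$ multiplied by $\polylog n$. Thus quasi-polynomial time does not depend on those preprints, while our polynomial bound does.

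\paragraph{Idea of the algorithm.}
Put the distribution in isotropic position. If $u\cdot X\ge-L$ always, then $u\cdot X$ cannot imitate a Gaussian in its first $O(L^2)$ moments, so a cumulant of that order or less is noticeably large in direction $u$. Maximizing a general tensor is hard. But the Poincar\'e inequality bounds every matrix flattening of a cumulant tensor independently of $n$, and for such tensors a random contraction has a useful chance of revealing a vector correlated with $u$. After conditioning on a suitable half-space, the error of the current estimate is itself a bounded direction. Repeating the step therefore gives a rough approximation of a wall.

We then restrict the distribution to a cap near the approximate wall, where the same relative accuracy means a smaller absolute error. Doing so at every scale would cost $n^{\Omega(\log(1/\tau))}$, even for a simplex. Instead, one linear program passes over all the scales on which the profile is nearly constant. The profile can drop by a constant factor only $O(\log(2/\alpha))$ times, and this bounds the number of rounds.

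\paragraph{Idea of the analysis.}
We fix a wall and bound from below the probability that every random choice favors it. Repetition gives a list that approximates all heavy facets, and a test on thin slabs removes the false candidates. A convexity argument shows that the light facets can be omitted.

Several ingredients have precedents. Gaussian contractions analyzed by matrix concentration come from tensor decomposition \cite{GM,MSS}. Appell polynomials and cumulant bounds are central to the proofs of the KLS conjecture \cite{SZ,BKL,BK}; we need the easier direction, from the Poincar\'e inequality to cumulants. The use of moments of logarithmic order to detect a missing Gaussian tail appears in \cite{DIKM}. Isoperimetry, moment tensors and recursion on convex regions are combined in \cite{DKM}, to compare a distribution with a reference that can also be sampled. Restriction to a band around the current hyperplane is familiar from \cite{ABL}.

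\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects facts on log-concave distributions, and Section~\ref{sec:cum} bounds their cumulants. Section~\ref{sec:rough} finds a wall roughly, and Section~\ref{sec:fine} finds it accurately, proving Theorem~\ref{thm:wall}. Sections~\ref{sec:poly} and~\ref{sec:pac} prove Theorems~\ref{thm:main} and~\ref{thm:pac}.

\section{Preliminaries}\label{sec:prelim}

The distance $d_{TV}(Q,K)$ is the total variation distance between the uniform distributions. It is at most $\max(\vol(Q\setminus K),\vol(K\setminus Q))/\vol K$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\nu_A$ for $\nu$ conditioned on $A$.

All log-concave distributions here have densities. Their marginals and their restrictions to convex sets are log-concave. Given a wall $\ell$ of $\nu$ with profile $f$ and a set $A$, let $f_A\le f$ be the density of the measure $I\mapsto\nu(A\cap\{\ell\in I\})$. It is log-concave if $A$ is convex. We take log-concave functions on $\RR$ to be continuous on their closed supports. We use the following known results.

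\begin{enumerate}
\item[(F1)] An isotropic (mean $0$, covariance $I$) log-concave density on $\RR$ or $\RR^2$ is at most $Ce^{-c|z|}$ at $z$ \cite{LV,KLT}.
\item[(F2)] A real log-concave $Y$ with density $f$ satisfies $\Pr(Y\ge\E Y)\ge1/e$ (Gr\"unbaum's inequality, see \cite{LV}) and $f(\E Y)\ge e^{-1}\max f$ \cite{Fra}.
\item[(F3)] For log-concave $X\in\RR^n$ and every polynomial $\phi$,
\[
\operatorname{Var}\phi(X)\le C_P\norm{\operatorname{Cov}X}_{\mathrm{op}}\E|\nabla\phi(X)|^2,
\]
where $C_P$ is an absolute constant \cite[Theorem 1.1]{BKL}; see also \cite{SZ,BK}. The bound of \cite{Kla} is $C_P\le C\log n$.
\item[(F4)] Let $M_i$ be $n_1\times n_2$ matrices such that $\sum M_iM_i^T$ and $\sum M_i^TM_i$ have operator norm at most $1$. For independent standard Gaussians $G_i$, we have $\Pr(\norm{\sum G_iM_i}_{\mathrm{op}}\ge y)\le(n_1+n_2)e^{-y^2/2}$ \cite{Tropp}.
\end{enumerate}

\begin{lemma}\label{lem:basic}
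Let $\nu$ be log-concave, $v$ affine, and $\ell$ a wall with profile $f$. Put $M=\max f$.
\begin{enumerate}
\item[(a)] If $\nu(A)\ge1/3$, then $c\norm v_\nu\le\norm v_{\nu_A}\le2\norm v_\nu$.
\item[(b)] We have $M\ge1/2$, $\norm\ell_\nu\le C$ and $Mf(0)\le C$. Also $f\le C$ on $[0,1/2]$, $f\ge f(0)/e$ on $[0,1]$, and $f$ attains its maximum in $[0,7]$.
\item[(c)] If $\norm v_\nu\le r$ and $A=\{|v|\ge yr\}$ with $r,y>0$, then $f_A\le CMe^{-cy}$ almost everywhere.
\item[(d)] If $\norm{v-\ell}_\nu\le\tau\le1/4$, then $\nu(v<0)\le C\sqrt\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The upper bound is immediate. For $v\ne0$ and small $c$ we have $\nu(|v|\le c\norm v_\nu)\le1/6$. This follows from (F1) if the standard deviation of $v$ is at least $\norm v_\nu/10$, and from Chebyshev's inequality otherwise. So $|v|>c\norm v_\nu$ on at least half of $A$.

(b) A nonnegative variable with density at most $M$ has mean at least $1/(2M)$, so $M\ge1/2$. Let $\sigma$ be the standard deviation of $\ell$. By (F1), $f(t)\le(C/\sigma)e^{-c|t-1|/\sigma}$. This gives $\sigma\le C$, $Mf(0)\le C$, and $f\le C$ on $[0,1/2]$. By (F2), $f(1)\ge M/e$. Log-concavity then gives $f\ge f(0)/e$ on $[0,1]$, and $f\ge1/(2e)$ between $1$ and any maximizer. The latter interval has length at most $2e<6$.

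(c) Choose an isotropic pair $Z=(Z_1,Z_2)$ of affine functions with $Z_1=(\ell-1)/\sigma$ and $v\in\operatorname{span}(1,Z_1,Z_2)$. Then $|v|\le r(1+|Z|)$, so $|Z|\ge y-1$ on $A$. Integrating (F1) over the second coordinate gives $f_A\le(C/\sigma)e^{-cy}$. Chebyshev's inequality gives $1/\sigma\le CM$.

(d) We have $\nu(v<0)\le\nu(\ell\le\sqrt\tau)+\nu(|v-\ell|\ge\sqrt\tau)\le C\sqrt\tau+\tau$.
\end{proof}

A sample from $\nu$, with empirical distribution $\hat\nu$ and mean $o$, is \emph{$\xi$-accurate} if, for all affine $v$ and all half-spaces $H$,
\[
|v(o)-\E_\nu v|\le\xi\norm v_\nu,\qquad \tfrac12\norm v_\nu\le\norm v_{\hat\nu}\le2\norm v_\nu,\qquad|\hat\nu(H)-\nu(H)|\le\xi.
\]
For log-concave $\nu$, a sample of size $\poly(n,1/\xi,\log(1/\delta))$ is $\xi$-accurate with probability $1-\delta$. The first two conditions follow from entrywise concentration in isotropic coordinates, and the third from the Vapnik--Chervonenkis (VC) theorem. Inside subroutines we take $\delta=1/10$.

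Conditional distributions are sampled by rejection. A subroutine that exceeds its time bound or meets an undefined operation returns an arbitrary answer. In the runs that we analyze, the conditioning events have explicit lower bounds on their probabilities. Waiting times are independent of the accepted points, so by Markov's inequality the time limit costs only a constant factor in the success probability of each call.

The next lemma says that two thin slabs with a large overlap are nearly the same.

\begin{lemma}\label{lem:slab}
Let $\ell$ be a wall of $\mu$, let $o$ be the mean of a $\xi$-accurate sample, and let $g$ be affine with $g(o)=1$. Suppose $0<t,\xi\le c$ and $\mu(\ell\le t,\ |g|\le t)\ge\beta t$, where $0<\beta\le1$. Then $\norm{g-\ell}_\mu\le C(\xi+\beta^{-3/2}\sqrt t)$.
\end{lemma}
\begin{proof}
Write $g-\ell=a+b(1-\ell)+w$ with $w$ orthogonal to $1$ and $\ell$ in $L^2(\mu)$. Let $\sigma$ be the standard deviation of $\ell$. If $w\neq0$, then by (F1) the joint density of $(\ell,w)$ on $\{\ell\le1/2\}$ is at most $Ce^{-c/\sigma}/(\sigma\norm w_\mu)\le C/\norm w_\mu$. The event $\{0\le\ell\le t,\ |g|\le t\}$ is a parallelogram of area $2t^2$ in these coordinates. Hence $\norm w_\mu\le Ct/\beta$. The event contains a point $x$ with $|w(x)|\le\norm w_\mu/\sqrt{\beta t}\le C\beta^{-3/2}\sqrt t$. Evaluating $g-\ell$ at $o$ and at $x$ gives
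\[
|a|\le C\xi(1+|b|)+\norm w_\mu,\qquad(1-t)|b|\le|a|+2t+|w(x)|.
\]
Since $t$ and $\xi$ are small, $|a|+|b|\le C(\xi+\beta^{-3/2}\sqrt t)$.
\end{proof}

\section{Bounding the cumulants of a log-concave distribution}\label{sec:cum}

Let $\Phi(y)=\E e^{y\cdot X}$. The cumulants of $X$ are the symmetric tensors $\kappa_d$ defined by the formal series $\log\Phi(y)=\sum_d\langle\kappa_d,y^{\otimes d}\rangle/d!$. A symmetric tensor $T$ of order $d=a+b$, with $a,b\ge1$, can be read as an $n^a\times n^b$ matrix, its \emph{$(a,b)$ flattening}. Let $\fl T$ be the largest operator norm of these matrices. Note that $\fl T\le|T|$.

\begin{lemma}\label{lem:upper}
Let $X$ be log-concave and $P=C_P\norm{\operatorname{Cov}X}_{\mathrm{op}}$. Then $\fl{\kappa_d}\le d!\,(4P)^{d/2}$ for $d\ge2$.
\end{lemma}
\begin{proof}
Define the Appell polynomials $A_k(x)$, with values in symmetric tensors, by
\[
e^{y\cdot x}/\Phi(y)=\sum_{k\ge0}\langle A_k(x),y^{\otimes k}\rangle.
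\]
Then $A_0=1$. For $k\ge1$ and symmetric $S$, we have $\E A_k(X)=0$ and $\partial_i\langle A_k,S\rangle=\langle A_{k-1},S(e_i,\cdot)\rangle$. Induction with (F3) gives $\E\langle A_k(X),S\rangle^2\le P^k|S|^2$, and symmetrization extends this to all $S$. By Cauchy--Schwarz, the $n^a\times n^b$ matrix $W_{a,b}=\E A_a(X)A_b(X)^T$ has operator norm at most $P^{(a+b)/2}$. Moreover,
\[
\frac{\Phi(y+z)}{\Phi(y)\Phi(z)}=1+\sum_{a,b\ge1}\langle y^{\otimes a},W_{a,b}z^{\otimes b}\rangle.
\]
Take logarithms and compare the terms of degree $a\ge1$ in $y$ and $b\ge1$ in $z$. The $(a,b)$ flattening of $\kappa_{a+b}/(a!\,b!)$ is then seen to be
\[
\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{\substack{a_1+\dots+a_k=a\\b_1+\dots+b_k=b}}\Pi_a\,(W_{a_1,b_1}\otimes\dots\otimes W_{a_k,b_k})\,\Pi_b,
\]
where all $a_i,b_i\ge1$ and $\Pi_a$ is the orthogonal projection onto symmetric tensors. There are at most $2^{a+b}$ terms, each of norm at most $P^{(a+b)/2}$.
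\end{proof}

\begin{lemma}\label{lem:lower}
Let $Y$ have mean $0$, variance $1$ and finite moments, and suppose $Y\ge-L$. Put $D=2\lceil(L+1)^2\rceil+1$. Then $|\kappa_d(Y)|\ge(4D)^{-d}$ for some $3\le d\le D$.
\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian, and let $h_j$ be the orthonormal Hermite polynomials. They satisfy $h_j'=\sqrt j\,h_{j-1}$ and $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Put $k=(D-1)/2$, $p=h_k-h_{k-1}$ and $\phi(y)=(y+L)p(y)^2$. Then $\phi$ has degree $D$, and
\[
\E\phi(Y)\ge0,\qquad\E\phi(G)=2L-2\sqrt k\le-2.
\]
In Gaussian $L^2$, the factors $p$ and $(y+L)p$ have norms $\sqrt2$ and at most $3\sqrt{2D}$. Each differentiation multiplies their norms by at most $\sqrt D$. The Leibniz rule gives $|\E\phi^{(j)}(G)|\le6\sqrt D(2\sqrt D)^j$.

Define $c_j$ by $\sum_jc_jz^j=\exp(\sum_{d\ge3}\kappa_d(Y)z^d/d!)$, so that $c_0=1$ and $c_1=c_2=0$. Comparing coefficients in $\E e^{zY}=\sum_jc_jz^j\E e^{zG}$ shows that $\E\phi(Y)=\sum_jc_j\E\phi^{(j)}(G)$. Suppose the lemma fails, and put $\rho=1/(4D)$. Comparison with $\exp(\sum_{d\ge1}(\rho z)^d/d)=1/(1-\rho z)$ gives $|c_j|\le\rho^j$ for $j\le D$. Therefore
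\[
2\le\E\phi(Y)-\E\phi(G)\le6\sqrt D\sum_{j\ge3}(2\sqrt D)^{-j}\le\frac3{2D},
\]
a contradiction.
\end{proof}

\section{Subroutine for finding a wall roughly}\label{sec:rough}

We first show how to correlate with any direction in which a tensor is large compared with its flattenings. The tensor need not have low rank. It is important that the correlation depends only on the $d$-th root of the ratio.

\begin{subroutine}[H]
\caption{$\textsc{Contract}(T)$, for a symmetric tensor $T$ of order $d\ge3$}
\begin{enumerate}
\item Draw independent standard Gaussian vectors $g_1,\dots,g_{d-2}$. Let $T_0=T$ and $T_{j+1}=T_j(g_{j+1},\cdot)$.
\item Pick $j\in\{0,\dots,d-3\}$ uniformly. Apply the power method, from every basis vector, to the flattenings of $T_{j+1}$ to find unit tensors $U,V$ of positive orders with $\langle T_{j+1},U\otimes V\rangle\ge\fl{T_{j+1}}/2$.
\item Let $z=T_j(\cdot,U\otimes V)\in\RR^n$. Output $z/|z|$.
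\end{enumerate}
\end{subroutine}

\begin{lemma}\label{lem:contract}
Let $u$ be a unit vector with $|\langle T,u^{\otimes d}\rangle|\ge\omega^d\fl T>0$, where $0<\omega\le1$. Then $\textsc{Contract}(T)$ takes time $n^{O(d)}$, and with probability at least $n^{-Cd^2/\omega^6}$ its output has inner product at least $\omega^3/4$ with $u$.
\end{lemma}
\begin{proof}
Let $y=C\sqrt{d\log n}$ and $s=4y/\omega^3$. Suppose first that $g_i=su+G_i$, with $G_i$ standard Gaussian. Put $b_j=\langle T_j,u^{\otimes(d-j)}\rangle$. For $j\le d-3$, condition on $g_1,\dots,g_j$ and consider the events
\begin{equation}\label{eq:events}
|b_{j+1}|\ge s|b_j|,\qquad\fl{T_j(G_{j+1},\cdot)}\le y\fl{T_j}.
\end{equation}
The first has probability at least $1/2$, since $b_{j+1}-sb_j$ is symmetric. For the second, let $M_i$ be the $(a,b)$ flattening of $T_j(e_i,\cdot)$. The norms of $\sum M_iM_i^T$ and $\sum M_i^TM_i$ are the squared norms of the $(a,b+1)$ and $(a+1,b)$ flattenings of $T_j$. By (F4), the second event fails with probability at most $2dn^de^{-y^2/2}\le1/4$. So \eqref{eq:events} holds for all $j$ with probability at least $4^{-d}$.

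In that case, since $d\le3(d-2)$,
\[
\fl{T_{d-2}}\ge|b_{d-2}|\ge s^{d-2}\omega^d\fl T\ge(s\omega^3)^{d-2}\fl{T_0}.
\]
Hence $\fl{T_{j+1}}\ge s\omega^3\fl{T_j}>0$ for some $j$. For this $j$ we have $|z|\le\fl{T_j}$ and
\[
s\,z\cdot u=\langle T_{j+1}-T_j(G_{j+1},\cdot),U\otimes V\rangle\ge(s\omega^3/2-y)\fl{T_j}=\frac{s\omega^3}4\fl{T_j}.
\]
Thus the set $E$ of tuples $(g_i)$ for which some $j$ succeeds has probability at least $4^{-d}$ under the shifted law. The density of that law with respect to the standard one has second moment $e^{(d-2)s^2}$. By Cauchy--Schwarz, $E$ has standard Gaussian measure at least $16^{-d}e^{-ds^2}$. The choice of $j$ costs a further factor of at most $d$.
\end{proof}

Let $B$ be an absolute constant with $2\norm\ell_\nu\le B$ for all walls of all log-concave $\nu$. For $0<\eta\le1/2$ put
\[
D=\lceil C/\eta^2\rceil,\qquad\omega=c/D^2,\qquad\Delta=\omega^3\eta/16,\qquad k_0=\lceil B^2/\Delta^2\rceil.
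\]
(To use \cite{Kla} in (F3), divide $\omega$ by $C\sqrt{\log n}$. The subroutines need no other change apart from their time bounds.)

\begin{subroutine}[H]
\caption{$\textsc{Rough}(\nu,\eta)$}
\begin{enumerate}
\item Draw a $\frac12$-accurate sample and pass to coordinates in which it is isotropic.
\item Set $w=0$. Pick $k\in\{0,\dots,k_0\}$ uniformly and repeat $k$ times:
\begin{enumerate}
\item Let $H=\{x:w\cdot x\le8B\}$ and pick $d\in\{3,\dots,D\}$ uniformly.
\item Let $T$ be the $d$-th cumulant of the empirical distribution of $(nD)^{CD}$ fresh samples from $\nu_H$.
\item Replace $w$ by $w+\Delta\cdot\textsc{Contract}(T)$.
\end{enumerate}
\item Pick $b'\in[-B,B]$ uniformly. Output $h(x)=w\cdot x+b'$, in the original coordinates.
\end{enumerate}
\end{subroutine}

\begin{lemma}\label{lem:rough}
$\textsc{Rough}(\nu,\eta)$ takes time $n^{\poly(1/\eta)}$. For each wall $\ell$ of a log-concave $\nu$, its output satisfies $\norm{h-\ell}_\nu\le\eta$ with probability at least $n^{-\poly(1/\eta)}$.
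\end{lemma}
\begin{proof}
After step 1, the norm $\norm\cdot_\nu$ of an affine function is within a factor $2$ of the Euclidean norm of its coefficients. Write $\ell(x)=a\cdot x+b$, so that $|a|,|b|\le B$.

Consider an iteration that starts with $\eta/4<|a-w|\le B$, and put $u=(a-w)/|a-w|$. Since $\norm{w\cdot x}_\nu\le4B$, we have $\nu(H)\ge3/4$. By Lemma~\ref{lem:basic}(a), the mean of $\nu_H$ has norm at most $C$, and its covariance lies between $cI$ and $CI$. Almost surely on $H$,
\[
(a-w)\cdot x=\ell(x)-b-w\cdot x\ge-9B.
\]
So under $\nu_H$ the standardization of $u\cdot X$ is at least $-C/\eta$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $3\le d\le D$ such that
\[
|\langle\kappa_d(\nu_H),u^{\otimes d}\rangle|\ge(c/D)^d,\qquad\fl{\kappa_d(\nu_H)}\le(CD)^d.
\]
Each entry of $\kappa_d$ is a polynomial of degree at most $d$ in the moments of order at most $d$, and the absolute values of its coefficients sum to at most $d^{2d}$. Monomials of degree at most $D$ have $L^2(\nu_H)$ norm at most $(CD)^D$, by (F1) and H\"older's inequality. Chebyshev's inequality therefore gives $|T-\kappa_d|\le\frac12(c/D)^d$ with probability at least $1/2$. Then $T$ and $u$ satisfy the hypothesis of Lemma~\ref{lem:contract}.

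With probability $n^{-\poly(1/\eta)}$, the iteration thus produces a unit vector $z$ with $z\cdot u\ge\omega^3/4$. In this event $z\cdot(a-w)\ge\Delta$, so
\[
|a-w-\Delta z|^2\le|a-w|^2-\Delta^2.
\]
After at most $k_0=\poly(1/\eta)$ such iterations, $|a-w|\le\eta/4$. The independent choice of $k$ stops the loop at that moment with probability $1/(k_0+1)$. Finally, $|b-b'|\le\eta/4$ with probability at least $\eta/(8B)$, and then $\norm{h-\ell}_\nu\le\eta$.
\end{proof}

\section{Subroutine for finding a wall accurately}\label{sec:fine}

We need two operations. The first cuts the distribution near an approximate wall. It removes large values of $\ell$ and keeps almost all the density at $\ell=0$.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_0$ with the following property. Let $\ell$ be a wall of $\nu$ whose profile satisfies $f(0)\ge q\max f$, with $q>0$. Let $\Lambda\ge C_0\log(2/q)$, $r>0$, $\norm{h-\ell}_\nu\le r$ with $h$ affine, and $H=\{h\le\Lambda r\}$. Then
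\begin{enumerate}
\item[(a)] $f_H(0)\ge0.99f(0)$ and $\nu(H)\ge q\min(r,1)/6$;
\item[(b)] $f_H$ attains its maximum in $[0,3\Lambda r]$, and $\E_{\nu_H}\ell\le6\Lambda r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=\{|h-\ell|\ge(\Lambda-1)r\}$. By Lemma~\ref{lem:basic}(c), $f_A\le0.01f(0)$ almost everywhere. Points outside $H$ with $\ell\le r$ lie in $A$, so $f_H\ge f-0.01f(0)$ almost everywhere on $[0,r]$. With Lemma~\ref{lem:basic}(b), this gives (a). Points of $H$ with $\ell\ge2\Lambda r$ also lie in $A$, so $f_H(3\Lambda r)\le f_H(0)/2$. By log-concavity, $f_H(t+3\Lambda r)\le f_H(t)/2$ for all $t\ge0$. This gives the first part of (b) and $\nu_H(\ell\ge3k\Lambda r)\le2^{-k}$, which gives the second.
\end{proof}

The second operation passes over the scales on which the profile is nearly maximal. Let $\gamma$ be a sufficiently small absolute constant.

\begin{subroutine}[H]
\caption{$\textsc{Jump}(\nu,r)$, for $0<r\le8$}
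\begin{enumerate}
\item If $r>\gamma/200$, output the constant function $1$.
\item Let $h=\textsc{Rough}(\nu,\gamma^4)$, $H=\{h\le\gamma\}$ and $\xi=\gamma^3r$.
\item Draw $\xi$-accurate samples $S$ from $\nu$ and $S'$ from $\nu_H$. Call their means $p$ and $p'$.
\item Among affine $g$ with $g(p)=1$ and $g\ge0$ on $S$, output one that minimizes $g(p')$ up to an additive error $\xi$.
\end{enumerate}
\end{subroutine}

Within the hyperplane $g(p)=1$, and in the empirical norm of $S$, the feasible set lies between the balls of radii $|S|^{-1/2}$ and $|S|^{1/2}$ around the constant $1$. So the ellipsoid method performs step 4 in polynomially many arithmetic operations.

\begin{lemma}\label{lem:jump}
Let $\ell$ be a wall of $\nu$ with profile $f$, and suppose $f(t_0)\ge0.9\max f$ for some $t_0\le r$. Then $\textsc{Jump}(\nu,r)$ takes time $\poly(n,1/r)$, and with probability at least $n^{-C}$ its output satisfies $\norm{g-\ell}_\nu\le C_1r$. Here $C_1\ge1$ is an absolute constant.
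\end{lemma}
\noindent\emph{Proof idea.} Feasibility makes $g-\ell$ essentially nonnegative close to the wall. Since the profile is flat, log-concavity spreads this to most of the cap $H$. But optimality makes the mean of $g-\ell$ on $H$ essentially nonpositive. By Gr\"unbaum's inequality, both can hold only if $g-\ell$ is small.

\begin{proof}
If $r>\gamma/200$, use $\norm{1-\ell}_\nu\le C$. Assume $r\le\gamma/200$ and put $M=\max f$. By (F2), $f\ge M/e$ on $[t_0,1]$, so $1/2\le M\le6$. For small $\gamma$, interpolation shows that every log-concave $F$ has the following property, for $0<a\le1$:
\begin{equation}\label{eq:interp}
\begin{gathered}
\text{if }F(s)\ge aM\text{ and }F(t_1)\ge M/300,\text{ with }0\le s\le\gamma\text{ and }t_1\ge0.01,\\
\text{then }F\ge300^{-100\gamma}aM\ge(a-0.01)M\text{ on }[s,\gamma].
\end{gathered}
\end{equation}
In particular, $f\ge0.89M$ on $[r,\gamma]$.

With probability $n^{-C}$ we have $\norm{h-\ell}_\nu\le\gamma^4$. Then
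\begin{equation}\label{eq:cap}
\nu(H\triangle\{\ell\le\gamma\})\le\nu(|\ell-\gamma|\le\gamma^2)+\nu(|h-\ell|>\gamma^2)\le2M\gamma^2+\gamma^4\le0.01M\gamma,
\end{equation}
so $\gamma/3\le\nu(H)\le1.01M\gamma$. Assume also that both samples are accurate.

Put $v=\ell(p)g-\ell$. Then $v(p)=0$. Since $\ell/\ell(p)$ is feasible, $v(p')\le2\xi$. Since $g$ is feasible, $\nu(g<0)\le\xi$. Let $\sigma$ be the standard deviation of $v$ under $\nu$. As $|\E_\nu v|\le\xi\sigma$ and $|\ell(p)-1|\le C\xi$, it suffices to show $\sigma<4r/\gamma^2$.

Suppose otherwise, and let $Y=(v-\E_\nu v)/\sigma$. Then $Y=Y(p)+v/\sigma$ and $|Y(p)|\le\xi$. Consequently
\begin{equation}\label{eq:mean}
\E_{\nu_H}Y\le Y(p')+\xi\norm Y_{\nu_H}\le\xi+\gamma^5/2+\xi\sqrt{3/\gamma}\le\gamma^2.
\end{equation}
Let $F=f_A$ for the half-space $A=\{Y\ge-\gamma^2\}$. A point with $g\ge0$ and $\ell\le2r$ has $v\ge-2r$, and so lies in $A$. Hence $\int_r^{2r}(f-F)\le\xi=\gamma^3r$, and $F(s)\ge0.88M$ for some $s\in[r,2r]$. Next, $\int F\ge1/e$ by (F2), while $\int_0^{0.01}F\le0.06$, and $\int_{10}^\infty F\le0.1$ by Markov's inequality. So $F(t_1)\ge0.02\ge M/300$ for some $t_1\in[0.01,10]$. By \eqref{eq:interp}, $F\ge0.87M$ on $[2r,\gamma]$. Therefore
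\[
\nu(\ell\le\gamma,\ Y\ge-\gamma^2)\ge0.86M\gamma.
\]
By (F1), $\nu(|Y|\le\gamma^2)\le C\gamma^2\le0.01M\gamma$. Together with \eqref{eq:cap}, this gives
\[
\nu_H(Y>\gamma^2)\ge0.84/1.01>1-1/e.
\]
In view of \eqref{eq:mean}, this contradicts (F2) for $-Y$ under $\nu_H$.
\end{proof}

We now alternate the two operations. Put
\[
q_0=c\alpha^2,\quad\Lambda=C_0\log\frac4{q_0},\quad\eta=\frac1{300C_1\Lambda^2},\quad J_0=\Bigl\lceil\log_{1.08}\frac1{q_0}\Bigr\rceil+1,\quad\beta=0.98^{J_0}\alpha.
\]
Note that $\beta\ge c\alpha^C$. Let $\rho$ be the largest power of two below $c\beta^3\tau^2$.

\begin{subroutine}[H]
\caption{$\textsc{Wall}(\mu,\alpha,\tau)$}\label{sub:wall}
\begin{enumerate}
\item Set $R=\RR^n$. Pick $J\in\{1,\dots,J_0\}$ uniformly and perform $J$ rounds:
\begin{enumerate}
\item Pick $r$ uniformly among the powers of two in $[\rho,8]$.
\item Let $g=\textsc{Jump}(\mu_R,r)$ and $R'=R\cap\{g\le\Lambda C_1r\}$.
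\item Let $h=\textsc{Rough}(\mu_{R'},\eta)$ and $R''=R'\cap\{h\le\Lambda\eta\}$. Replace $R$ by $R''$.
\end{enumerate}
\item Draw $\rho$-accurate samples from $\mu$ and from $\mu_R$, and let $o$ be the mean of the first. Output the affine $g$ with $g(o)=1$ that has least mean square on the second.
\end{enumerate}
\end{subroutine}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Fix a wall $\ell$ of $\mu$ with profile $f$ and $f(0)\ge\alpha$. For a convex set $R$ of positive measure, put
\[
t(R)=\E_{\mu_R}\ell,\qquad q(R)=f_R(0)/\max f_R.
\]
The function $\ell/t(R)$ is a wall of $\mu_R$ of weight $t(R)f_R(0)/\mu(R)$. Lemma~\ref{lem:basic}(b) gives $q(\RR^n)\ge q_0$ and
\begin{equation}\label{eq:mass}
\mu(R)\ge c\,t(R)f_R(0).
\end{equation}

\emph{One round.} Suppose a round starts with $q(R)\ge q_0$. Let $t^*\le7$ be the first point at which the profile of $\ell/t(R)$ under $\mu_R$ is at least $0.9$ times its maximum. Call the round \emph{good} if $r$ is the least available value with $r\ge t^*$, and the two calls satisfy the conclusions of Lemmas~\ref{lem:jump} and~\ref{lem:rough} for $\ell/t(R)$ and $\ell/t(R')$, respectively.

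In a good round, Lemma~\ref{lem:cut} applies to the first cut. It gives $q(R')\ge0.99q_0$, so it applies to the second cut as well. We obtain
\[
f_{R''}(0)\ge0.98f_R(0),\qquad t(R')\le6\Lambda C_1r\,t(R),\qquad t(R'')\le6\Lambda\eta\,t(R')\le\frac r8\,t(R).
\]
In particular, $t$ does not increase, and $t(R'')\le\rho\,t(R)$ if $r=\rho$. If $r>\rho$, then $r/2<t^*$. In that case $f_{R''}$ attains its maximum at a point no larger than $3\Lambda\eta\,t(R')<t^*t(R)$. At that point $f_{R''}\le f_R\le0.9\max f_R$. Hence
\[
q(R'')\ge(0.98/0.9)\,q(R)\ge1.08\,q(R).
\]

\emph{All rounds.} Since $q\le1$ and $t(\RR^n)=1$, at most $J_0$ consecutive good rounds lead to $t(R)\le\rho$. Suppose that $J$ stops the loop the first time this happens. Throughout, $f_R(0)\ge\beta$. By \eqref{eq:mass}, each round starts with $\mu(R)\ge c\beta\rho$. By Lemma~\ref{lem:cut}(a), $\mu(R')$ and $\mu(R'')$ are then at least $c(\alpha\tau)^C$. So rejection sampling has polynomial overhead, and the time is $n^{\poly(\Lambda)}\tau^{-C}$.

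The probability of such a run, with accurate samples in step 2, is at least
\[
\frac c{J_0}\left(\frac{n^{-\poly(\Lambda)}}{C\log(1/\rho)}\right)^{J_0}.
\]
Both $\Lambda$ and $J_0$ are $O(\log(2/\alpha))$, and $(\log(1/\rho))^{J_0}\le J_0!/\rho$. So this probability is at least $n^{-O(\log^C(2/\alpha))}\tau^C$.

\emph{The output.} Let $t=t(R)\le\rho$. We have $\norm\ell_{\mu_R}\le Ct$ and $\ell(o)\ge1/2$. Comparing $g$ with the competitor $\ell/\ell(o)$ gives $\norm g_{\mu_R}\le Ct$. By Markov's inequality and \eqref{eq:mass},
\[
\mu(\ell\le Ct,\ |g|\le Ct)\ge\mu(R)/2\ge c\beta t.
\]
Lemma~\ref{lem:slab} yields $\norm{g-\ell}_\mu\le C(\rho+\beta^{-3/2}\sqrt\rho)\le\tau$.
\end{proof}

\section{Learning polytopes}\label{sec:poly}

Let $\mu$ be uniform on $K$, and let $\ell_1,\ell_2,\dots$ be the walls that vanish on its facets. In case (ii) of Theorem~\ref{thm:main} we may assume $m\le n/\alpha$, since the weights add up to $n$. Put $\theta=c(\eps/m)^2$, and in case (i) set $\alpha=\theta$. Call a facet \emph{heavy} if its weight is at least $\theta$. In both cases, every heavy facet has weight at least $\alpha$. Finally put
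\[
t=c\,\theta^2(\alpha/m)^3,\qquad\tau=c(\alpha t)^2.
\]

\begin{algorithm}[H]
\caption{Learning a polytope}\label{alg:main}
\begin{enumerate}
\item Run $\textsc{Wall}(\mu,\alpha,\tau)$ independently $\lceil\mathcal T\log(2m/\delta)\rceil$ times to get a list of candidates.
\item Draw a sample that is $\tau$-accurate with probability $1-\delta/2$. Let $\hat\mu$ be its empirical distribution and $o$ its mean. Add a constant to each candidate $g$ so that $g(o)=1$.
\item Keep the candidates with $\hat\mu(0\le g\le t)-\hat\mu(g<0)\ge\alpha t/4$.
\item Among these, choose a maximal set $\mathcal G$ whose pairwise distances in $\norm\cdot_{\hat\mu}$ exceed $0.4\theta$.
\item Output $Q=\{x:g(x)\ge0\text{ for all }g\in\mathcal G\}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The time bounds follow from Theorem~\ref{thm:wall}. With probability at least $1-\delta$, the sample is accurate and every heavy $\ell_i$ is within $\tau$ of a candidate from step 1. Assume this. Distances are measured in $\norm\cdot_\mu$.

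\emph{Heavy facets pass the test.} After step 2, each heavy $\ell_i$ has a candidate $g$ within $C\tau$. By Lemma~\ref{lem:basic}(b,d), $\mu(g<0)\le C\sqrt\tau$ and
\[
\mu(0\le g\le t)\ge\mu(\sqrt\tau\le\ell_i\le t-\sqrt\tau)-C\tau\ge\alpha t/e-C\sqrt\tau.
\]
The statistic in step 3 is within $3\tau$ of its value under $\mu$, so $g$ is kept.

\emph{Whatever passes is close to a facet.} Let $g$ be kept, so that $\mu(0\le g\le t)-\mu(g<0)\ge\alpha t/8$. For $x\in K$ with $0\le g(x)\le t$, put $x'=o+(1+2t)(x-o)$. Then $g(x')=(1+2t)g(x)-2t<0$. The map $x\mapsto x'$ increases volume, so the set of these $x$ with $x'\in K$ has measure at most $\mu(g<0)$. Every other such $x$ has $\ell_i(x')<0$ for some $i$, and hence $\ell_i(x)\le2t\ell_i(o)\le3t$. Therefore some $i$ satisfies
\[
\mu(\ell_i\le3t,\ |g|\le3t)\ge\frac{\alpha t}{8m}.
\]
By Lemma~\ref{lem:slab}, $\norm{g-\ell_i}_\mu\le C(\tau+(m/\alpha)^{3/2}\sqrt t)\le\theta/10$.

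\emph{The output.} Two candidates within $\theta/10$ of the same $\ell_i$ have empirical distance at most $0.4\theta$. So $|\mathcal G|$ is at most the number of facets of $K$. By maximality, every heavy $\ell_i$ is within $C\tau+0.8\theta\le\theta$ of a member of $\mathcal G$. Lemma~\ref{lem:basic}(d) gives $\mu(Q)\ge1-Cm\sqrt\theta\ge1-\eps$. Lemma~\ref{lem:outer} below, with $\lambda=\vol/\vol K$, gives $\vol(Q\setminus K)\le\eps\vol K$. Thus $Q$ is a polyhedron of finite positive volume, hence a polytope, and $d_{TV}(Q,K)\le\eps$.
\end{proof}

It remains to control the part of $Q$ outside $K$, where we have no samples.

\begin{lemma}\label{lem:outer}
Let $\lambda$ be a measure with a log-concave density, possibly of infinite total mass. Let $K=\{\ell_1,\dots,\ell_m\ge0\}$ have $\lambda(K)=1$, where the $\ell_i$ are walls of $\mu=\lambda_K$ with weights $\alpha_i$. Let $0<\theta\le c(\eps/m)^2$, and let $Q$ be convex with $\mu(Q)\ge1/2$. Suppose that whenever $\alpha_i\ge\theta$, some affine $g_i$ is nonnegative on $Q$ and has $\norm{g_i-\ell_i}_\mu\le\theta$. Then $\lambda(Q\setminus K)\le\eps$.
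\end{lemma}
\begin{proof}
We first show that for all $s_1,\dots,s_m\ge0$,
\begin{equation}\label{eq:growth}
\lambda(\ell_i\ge-s_i\text{ for all }i)\le\exp\Bigl(\sum_i\alpha_is_i\Bigr).
\end{equation}
Let $V(y)=\lambda(\ell_i\ge-ys_i\text{ for all }i)$. Since $V(0)=1$, the Pr\'ekopa--Leindler inequality gives $V(1)\le V(-y)^{-1/y}$ for small $y>0$. The union bound gives $V(-y)\ge1-y\sum\alpha_is_i-o(y)$. Letting $y\to0$ proves \eqref{eq:growth}.

Put $s=c_1\eps/m$, with $c_1$ a small constant. Take $s_i=s$ if $\alpha_i\ge\theta$ and $s_i=s/\theta$ otherwise. Since $\alpha_i\le C$, we have $\sum\alpha_is_i\le\eps/4$. So $K^+=\{\ell_i\ge-s_i\text{ for all }i\}$ satisfies $\lambda(K^+\setminus K)\le\eps/2$.

Suppose $\lambda(Q\setminus K)>\eps$. The measure of $Q'=Q\cap\{\ell_i\ge-y\text{ for all }i\}$ is finite by \eqref{eq:growth}, and is continuous in $y\ge0$. Choose $y$ with $\lambda(Q'\setminus K)=\eps$, and let $\nu=\lambda_{Q'}$. Then $\nu$ is log-concave, $\nu(K)\ge1/2$ and $\nu_K=\mu_Q$. Two applications of Lemma~\ref{lem:basic}(a) give $\norm v_\nu\le C\norm v_\mu$ for every affine $v$.

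Apply Chebyshev's inequality to $g_i-\ell_i$ if $\alpha_i\ge\theta$, and to $\ell_i$ otherwise. In both cases $\nu(\ell_i<-s_i)\le C\theta^2/s^2$. Since $\lambda(Q')\le2$,
\[
\eps=\lambda(Q'\setminus K)\le\lambda(K^+\setminus K)+\lambda(Q'\setminus K^+)\le\eps/2+Cm\theta^2/s^2<\eps,
\]
a contradiction.
\end{proof}

\section{Learning intersections of half-spaces}\label{sec:pac}

Only the test in Algorithm~\ref{alg:main} used uniformity in an essential way. For a general log-concave distribution, we make all candidates harmless by shifting them outward.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
(i) Let $\mu=\lambda_K$ and scale the inequalities of $K$ to be walls $\ell_i$ of $\mu$. Let $\theta=c(\eps/m)^2$ be small enough for Lemma~\ref{lem:outer} with error $\eps/2$. Run $\textsc{Wall}(\mu,\theta,\tau)$ independently $N_0=\lceil\mathcal T\log(3m/\delta)\rceil$ times, with $\tau$ chosen below. With probability $1-\delta/3$, every $\ell_i$ of weight at least $\theta$ has a candidate $g_i$ within $\tau$.

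Draw $N=\lceil(2N_0/\eps)\log(3N_0/\delta)\rceil$ fresh points from $\mu$. Add to each candidate the least nonnegative constant that makes it nonnegative at all these points. Let $Q$ be the set where all shifted candidates are nonnegative. A given one is negative on more than an $\eps/(2N_0)$ fraction of $\mu$ with probability at most $(1-\eps/(2N_0))^N$. So $\mu(Q)\ge1-\eps/2$ with probability $1-\delta/3$.

The shift of $g_i$ is at most the largest value of $|g_i-\ell_i|$ at the $N$ points. By (F1), with probability $1-\delta/3$ these shifts are all at most $C\tau\log(3mN/\delta)$. Now $\log(3mN/\delta)\le A+C\log(1/\tau)$ for some
\[
1\le A=O\bigl(\log^C(m/\eps)\log n+\log(1/\delta)\bigr)
\]
that does not depend on $\tau$. With $\tau=(c\theta/A)^2$, each shifted $g_i$ is within $\theta$ of $\ell_i$. Lemma~\ref{lem:outer}, applied to $\lambda/\lambda(K)$, finishes the proof of (i).

(ii) By estimating $\lambda(K)$, we can either certify $\lambda(K)\le\eps$ and output the empty set, or certify $\lambda(K)\ge\eps/2$ and sample $\lambda_K$ by rejection. In the second case, run (i) with error $\eps/8$ to get $Q$. The at most $m$ shifted functions $g_i$ alone define a set $Q_0\supseteq Q$, and Lemma~\ref{lem:outer} gives $\lambda(Q_0\setminus K)\le\eps/8$.

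We finish by greedy covering. Put $k=\lceil m\log(8/\eps)\rceil$. By the VC theorem, a labeled sample of size $\poly(n,m,1/\eps,\log(1/\delta))$ estimates $\lambda(P\setminus K)$ within $\eps/8$ for all intersections $P$ of at most $k$ half-spaces. Select $k$ of the half-spaces defining $Q$, each time taking one that excludes the most remaining negative points. Let $x$ be the fraction of the sample that is negative and not yet excluded. Comparison with $Q_0$ shows that each step multiplies $\max(x-\eps/4,0)$ by at most $1-1/m$. So the resulting set $P$ has $\lambda(P\setminus K)\le\eps/4+\eps/8+\eps/8$. Since $P\supseteq Q$, we also have $\lambda(K\setminus P)\le\eps/8$. Allow failure probability $\delta/3$ in each of the three stages.
\end{proof}

\section{Conclusion}

Polytopes with polynomially many facets can be learned from uniform samples in quasi-polynomial time, and in polynomial time when all facets have weight bounded below. The exponents are large, and we have not tried to reduce them. Is polynomial time possible for all such polytopes, or do light facets force a superpolynomial lower bound? Can quasi-polynomial time be combined with a polynomial number of samples? What can be done for polytopes with few vertices, whose facets may all be exponentially light?

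\end{document}
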